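# An Axiomatic Characterization of Conditional Divergences and the Large-Sample Comparison of Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize all divergences between finite positive conditional models that are additive over independent copies and decrease under the Markov morphisms that respect the order of conditioning. The result holds for any finite number of hypotheses and of successively conditioned variables, and assumes no continuity. Every such divergence is a mixture of explicit *nested Rényi divergences* and their limits, and every nested Rényi divergence is extreme. The same family gives the optimal rate at which one sequential experiment can be simulated from another, exactly and without looking ahead. This extends the large-sample Blackwell theorems of Mu et al. and Farooq et al. from one observation time to any finite number. To second order we recover Lebanon's conditional metrics, whose departure from the Fisher metric turns out to be a variance of Rényi orders.

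## 1 Introduction

Čencov (1982) and Campbell (1986) derived the Fisher metric from invariance under Markov embeddings. Lebanon (2004) restricted these embeddings to those that respect the division of the data into an explanatory and a response variable, and found a larger family of invariant metrics. One of his aims was to justify the conditional $I$-divergence, which underlies logistic regression and AdaBoost (Lebanon and Lafferty, 2001). A metric, however, determines a divergence only to second order. His theorem leaves open which divergences are compatible with the conditional structure, and what they measure.

Without conditioning, both questions have been answered. Mu, Pomatto, Strack and Tamuz (2021) showed that the additive monotone divergences between two distributions are the mixtures of Rényi divergences. They also showed that Rényi divergences govern the order of Blackwell (1953) in large samples. Farooq, Fritz, Haapasalo and Tomamichel (2024) proved the comparison theorem for finitely many hypotheses. Integral representations and further extensions appear in Haapasalo (2025, 2026) and in Balsubramani (2026), which also discusses a conditional variant.

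A conditional model is an experiment in two stages, in which the explanatory variable is seen first. Its natural morphisms produce each output without using later observations. With any number of stages they define the comparison of sequential experiments (Greenshtein, 1996; de Oliveira, 2018). We know of no large-sample theorem for this order. The closest work is by Rubboli, Haapasalo and Tomamichel (2026), who characterize the conditional entropies of a single joint distribution with one conditioning variable. Their extreme entropies are exponential averages of mixtures of Rényi entropies, and our two-stage formulas are analogous to theirs.

In this paper we answer both questions for any finite number of stages and hypotheses. The simplest of the resulting divergences, for two joint distributions, is

$$-\log\sum_x\prod_j\Big(\sum_y P(x,y)^{\alpha_j}Q(x,y)^{1-\alpha_j}\Big)^{\lambda_j},\tag{1}$$

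where $\alpha_j\in[0,1]$ and $\lambda$ is a probability vector. Each further stage adds one level of nesting. We prove that these nested Rényi divergences generate all additive monotone divergences (Theorem 1), that they give the optimal simulation rate between positive sequential experiments with no genericity assumption (Theorem 2), and that no family with a smaller closure does so (Theorem 3). Applying the known theory to each stage separately can overestimate the rate by an arbitrary factor.

Like Farooq et al. and Rubboli et al., we start from a separation theorem of Fritz (2021). The passage from comparison to integral representation follows Mu et al. and Haapasalo. Rubboli et al. also use convexity to restrict the admissible mixtures. Our main step is an inequality for second variations that needs no formula for the functionals being mixed, and can therefore be iterated over the stages.

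Section 2 recalls the separation theorem. Sections 3 and 4 define the models and their morphisms. Section 5 proves the three theorems, and Section 6 relates them to Lebanon's geometry.

## 2 Relevant Concepts from Preordered Semirings

A preordered semiring is a commutative semiring $S$ with a preorder $\succeq$ that is preserved by addition and multiplication. An element $u\succeq1$ is *power universal* if, for all nonzero $y\succeq x$, there is an $n$ with $xu^n\succeq y$. A homomorphism from $S$ to $([0,\infty),+,\cdot)$ is called *real*, and one to $([0,\infty),\max,\cdot)$ is called *tropical*. Our homomorphisms vanish only at $0$. A homomorphism is *degenerate* if it takes equal values on comparable elements. The words increasing and decreasing are meant weakly.

We use Theorem 8.6 of Fritz (2021), in the form of Theorem 8 of Farooq et al. (2024).

**Fritz's theorem.** *Let $S$ be a preordered semiring with a power universal element $u$. Assume that sums and products of nonzero elements are nonzero, and that $0$ is comparable only to itself. Let $|\cdot|:S\to\mathbb R_{>0}^d\cup\{0\}$ be a surjective homomorphism such that $|x|=|y|$ exactly when $x$ and $y$ are joined by a finite chain of comparable elements. Let $A$ be power universal and $|A|=|B|$. Suppose that:*

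1. *$\Phi(A)>\Phi(B)$ for every increasing, and $\Phi(A)<\Phi(B)$ for every decreasing, nondegenerate real or tropical homomorphism $\Phi$;*
2. *$\Delta(A)>\Delta(B)$ for every $k\le d$ and every increasing derivation $\Delta$ at $k$ with $\Delta(u)=1$. A derivation at $k$ is a map $S\to\mathbb R$ that preserves sums and satisfies $\Delta(xy)=|x|_k\Delta(y)+\Delta(x)|y|_k$.*

*Then $A^n\succeq B^n$ for all large $n$.*

For real numbers $z_i$ and weights $p_i>0$, we write

$$M_c(z;p)=\frac1c\log\frac{\sum_ip_ie^{cz_i}}{\sum_ip_i}.$$

This mean extends continuously to $c=0$ as the weighted average, and to $c=\infty$ as the maximum.

## 3 Normalized and Non-Normalized Sequential Models

Let $\Theta$ be a finite set of hypotheses.

**Definition 1.** A model of height $0$ is a vector $a\in\mathbb R_{>0}^\Theta$, with mass $|a|=a$. Such models are added and multiplied entrywise. A model of height $t\ge1$ is a nonempty finite multiset $A=\sum_x[a_x]$ of models of height $t-1$, called its rows. Its mass is $|A|=\sum_x|a_x|$. The sum $A+B$ is the union of the multisets, and $AB=\sum_{x,y}[a_xb_y]$. A model is *normalized* if $|A|_\theta=1$ for all $\theta$.

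A model is thus a tree whose leaves carry positive vectors, and each of its nodes is a model. A normalized model of height $t$ is a family of distributions $A_\theta(x_1,\dots,x_t)$ on paths. The product runs two experiments independently and side by side.

We write $\mathbf 1$ for the normalized model with a single leaf. For a positive vector or scalar $w$, the model $wA$ is obtained by multiplying every leaf by $w$. Every model factors as $A=|A|\bar A$ with $\bar A$ normalized.

Early observations may fail to distinguish some hypotheses. In discriminative modeling, for example, the explanatory variable has the same law under all of them. The next definition records this information. Fix the number of stages $T\ge1$.

**Definition 2.** A *pattern* is a sequence $\Pi_0,\dots,\Pi_{T-1}$ of partitions of $\Theta$, each refining the next, where $\Pi_0$ has at least two blocks. Put $\Pi_T=\Pi_{T-1}$. For $t\le T$:

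- $S_t$ is the set of models of height $t$ in which, for each $h<t$, the masses of the nodes of height $h$ are constant on the blocks of $\Pi_h$;
- $R_t$ is the set of $a\in S_t$ for which $|a|$ is constant on the blocks of $\Pi_t$;
- $N_t$ is the set of normalized members of $S_t$.

A model in $N_t$ is *exact* if, for each $h<t$, its first $t-h$ observations have different laws under different blocks of $\Pi_h$.

Thus $N_t\subset R_t\subset S_t$, and $R_t$ is the set of possible rows for $S_{t+1}$. If all the partitions are discrete, $S_t$ contains every model of height $t$.

Exact models exist. For each $h<t$, take a model that reveals only one observation, at time $t-h$, whose law is an injective function of the block of $\Pi_h$, and multiply these models. Conversely, every normalized model of height $T$ that depends on $\theta$ is exact for a unique pattern, which we call its own.

## 4 Causal Markov Morphisms of Sequential Models

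**Definition 3.** Let $A$ and $B$ have the same height. A Markov kernel $K(y|x)$ between their paths is *causal* if, for each $j$, the law of $(y_1,\dots,y_j)$ under $K(\cdot|x)$ depends only on $(x_1,\dots,x_j)$. We write $A\succeq B$ if some causal $K$ satisfies $B_\theta(y)=\sum_xA_\theta(x)K(y|x)$ for all $\theta$. We write $A\simeq B$ if also $B\succeq A$.

Lebanon's embeddings are causal kernels of height two with causal left inverses. We let them act on joint distributions, following Montúfar, Rauh and Ay (2014).

Causal kernels are closed under composition, direct sums and tensor products, so $S_t\cup\{0\}$ is a preordered semiring. For positive scalars $\lambda,\lambda'$ we have

$$A\succeq|A|\mathbf 1,\qquad \lambda A+\lambda'A\simeq(\lambda+\lambda')A,\qquad [a]+[b]\succeq[a+b],\qquad a\succeq b\Rightarrow[a]\succeq[b].\tag{2}$$

The third relation postpones the first observation or, at height one, forgets it.

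**Proposition 1.** *Let $\varphi:R_t\to\mathbb R$ be homogeneous of degree one. If $\varphi$ is increasing and subadditive, then $A\mapsto\sum_x\varphi(a_x)$ is increasing on $S_{t+1}$. If $\varphi$ is decreasing and superadditive, this function is decreasing.*

*Proof.* Let $K$ take $A$ to $B$, and let $K_1(y|x)$ be the kernel it induces between the first observations. Conditioning $K$ on its first output gives $\sum_xK_1(y|x)a_x\succeq b_y$, where terms with zero weight are omitted. In the first case,

$$\sum_x\varphi(a_x)=\sum_{x,y}\varphi\big(K_1(y|x)a_x\big)\ge\sum_y\varphi\Big(\sum_xK_1(y|x)a_x\Big)\ge\sum_y\varphi(b_y).$$

In the second case the inequalities are reversed. □

The next proof applies the argument of Farooq et al. (2024, Lemma 12) at each stage.

**Proposition 2.** *If $u\in N_t$ is exact and $B\in N_t$, then $u^n\succeq B$ for some $n=n(B)$.*

*Proof.* Fix a stage $j$. For each history $y_{<j}$, the conditional probabilities $B_\theta(y_j|y_{<j})$ form a positive stochastic matrix $Q$ with rows indexed by the blocks of $\Pi_{t-j}$. The first $j$ observations of $n$ copies of $u$ give an estimator of the block whose confusion matrix $C_n$ tends to the identity. For large $n$, each of the finitely many matrices $C_n^{-1}Q$ is positive with row sums one. Applying it to the estimate produces $y_j$ with exactly the required conditional law. We use an independent batch of copies for each $j$. □

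Exact models are therefore power universal: if $|A|=|B|$, then $Au^n\succeq|A|u^n\succeq|B|\bar B=B$ for large $n$. By (2), Fritz's theorem applies to $S_t\cup\{0\}$ for $t\geq1$, with masses indexed by the blocks of $\Pi_{t-1}$. We fix an exact model at each height and denote it by $u$.

**Definition 4.** A *divergence* on $N_t$ is an increasing function $D:N_t\to\mathbb R$ with $D(AB)=D(A)+D(B)$. The *simulation rate* between normalized models is

$$\rho(A\to B)=\sup\{m/n:\ A^n\succeq B^m,\ m\ge0,\ n\ge1\}.$$

Every divergence satisfies $0\le D(B)\le n(B)D(u)$. The divergences with $D(u)=1$ thus form a compact convex set. Here and below, sets of functions carry the topology of pointwise convergence.

## 5 A Characterization of Divergences on Sequential Models

### 5.1 Three Families of Functionals

**Definition 5.** We define families $\mathcal H_t$, $\mathcal F_t$ and $\mathcal I_t(\theta)$ of functions on $S_t$. Let $\mathcal H_0=\mathcal F_0=\{a\mapsto a_\theta:\theta\in\Theta\}$ and $\mathcal I_0(\theta)=\{0\}$.

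Given the families of height $t$, let $\mathcal K_t(\theta)$ be the convex cone of functions on $R_t$ generated by

- the functions $\log(|a|_\theta/H(a))$ with $H\in\mathcal H_t$, and
- the families $\mathcal I_t(\theta')$, for all $\theta'$ in the block of $\Pi_t$ that contains $\theta$.

For finitely many $H_j\in\mathcal H_t$ and $\lambda_j\ge0$, and for $F_0\in\mathcal F_t$ and $K\in\mathcal K_t(\theta)$, put

$$H(A)=\sum_x\prod_jH_j(a_x)^{\lambda_j}\qquad\text{when }\textstyle\sum_j\lambda_j=1,\tag{3}$$

$$F(A)=\sum_xF_0(a_x)\prod_j\Big(\frac{F_0(a_x)}{H_j(a_x)}\Big)^{\lambda_j},\tag{4}$$

$$F(A)=\sum_x|a_x|_\theta\,e^{K(a_x)},\tag{5}$$

$$I(A)=\sum_x\frac{|a_x|_\theta}{|A|_\theta}K(a_x).\tag{6}$$

The functions (3) form $\mathcal H_{t+1}$, the functions (4) and (5) form $\mathcal F_{t+1}$, and the functions (6) form $\mathcal I_{t+1}(\theta)$. The **nested Rényi divergences** are the functions $-\log H$ and $\log F$ on $N_T$, with $H\in\mathcal H_T$ and $F\in\mathcal F_T$.

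The masses $|\cdot|_\theta$ lie in $\mathcal H_t\cap\mathcal F_t$ for all $t$. The family $\mathcal H_1$ is the Hellinger transform. On normalized models, $\mathcal I_1(\theta)$ consists of nonnegative combinations of the Kullback-Leibler divergences $\mathrm{KL}(A_\theta,A_{\theta'})$.

**Proposition 3.** *The members of $\mathcal H_t$ are decreasing real homomorphisms, and those of $\mathcal F_t$ are increasing ones. Hence nested Rényi divergences are divergences.*

*Proof.* We prove by induction both this and the following statement: each $I\in\mathcal I_t(\theta)$ is increasing, is unchanged by positive scalars, turns products into sums, and makes $|\cdot|_\theta I$ preserve sums.

The algebraic properties follow directly from (3)–(6). By Hölder's inequality, the summand in (3) is superadditive in $a_x$ and the summand in (4) is subadditive. The first is decreasing and the second is increasing.

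Each $K\in\mathcal K_t(\theta)$ is increasing. Moreover $|a|_\theta K(a)$ is subadditive on $R_t$, by the log-sum inequality and the equality $|a|_\theta=|a|_{\theta'}$ within a block. By Jensen's inequality $|a|_\theta e^{K(a)}$ is subadditive too. Proposition 1 completes the induction. □

**Remark.** If all the partitions are discrete, rules (3) and (4) suffice up to pointwise limits. Indeed, let $K=\sum_j\lambda_j\log(|\cdot|_\theta/H_j)$. For small $\varepsilon>0$, the function $H^\varepsilon(A)=\sum_x|a_x|_\theta e^{-\varepsilon K(a_x)}$ has the form (3), and $\varepsilon^{-1}\log(|A|_\theta/H^\varepsilon(A))$ tends to (6). By induction, such $K$ are dense in $\mathcal K_t(\theta)$. For them, (5) is a case of (4).

### 5.2 Pure Triples

**Definition 6.** A *pure triple* of height $t\ge1$ is $\omega=(\theta,c,U)$, where $\theta\in\Theta$, $c\in(-\infty,\infty]$, and $U:S_t\to\mathbb R$ is increasing and satisfies

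$$U(u)=1,\qquad U(AB)=U(A)+U(B),\qquad U(A+B)=M_c\big(U(A),U(B);|A|_\theta,|B|_\theta\big).\tag{7}$$

We also require $U(w\mathbf 1)=\beta\cdot\log w$ for some vector $\beta$ with sum zero. Here $w$ and $\beta$ are indexed by the blocks of $\Pi_{t-1}$. For $c<\infty$ we put $\Phi_\omega=|\cdot|_\theta e^{cU}$.

**Proposition 4.** *There is a compact set $\Omega_t$ of pure triples with the following properties.*

(a) *Every nondegenerate monotone real homomorphism equals $\Phi_\omega$ for some $\omega\in\Omega_t$.*

(b) *If $A,B\in N_t$, $A$ is exact, and $U(A)>U(B)$ throughout $\Omega_t$, then $A^n\succeq B^n$ for all large $n$.*

(c) *Every divergence on $N_t$ equals $\int U\,d\mu$ for a finite positive Radon measure $\mu$ on $\Omega_t$.*

*Proof.* We attach a pure triple to each functional in Fritz's theorem, with uniform bounds on $\beta$ and on $-c$.

By (2), a monotone real homomorphism has $\Phi(\lambda\mathbf 1)=\lambda$. For a monotone tropical one, $\Phi(\lambda\mathbf 1)$ is increasing in $\lambda$ and unchanged by doubling $\lambda$, so it equals $1$. In either case, if $\Phi(u)=1$, then $\Phi=1$ on $N_t$ by Proposition 2, and $\Phi$ is degenerate.

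The model $u'=\frac12u+\frac12\mathbf 1$ is exact, so $(u')^{n_0}\succeq u$ for some $n_0$. A decreasing homomorphism therefore has $\Phi(u)\ge\Phi(u')^{n_0}$. In the real case this gives $\Phi(u)\ge2^{-n_0}$. In the tropical case it gives $\Phi(u)=1$, so $\Phi$ is degenerate. Three cases remain.

- For real $\Phi$, put $c=\log\Phi(u)$ and $U=c^{-1}\log(\Phi/|\cdot|_\theta)$.
- For increasing tropical $\Phi$, put $c=\infty$ and $U=\log\Phi/\log\Phi(u)$.
- For a derivation $\Delta$ at the block of $\theta$, put $c=0$ and $U(A)=\big(\Delta(A)-\Delta(|A|_\theta\mathbf 1)\big)/|A|_\theta$. By (2), the subtracted term is itself a derivation. It is equal on comparable models and vanishes on $N_t$.

In the first two cases $\theta$ is arbitrary for the moment. In all cases $U$ is increasing, satisfies (7), and vanishes at scalar multiples of $\mathbf 1$.

Since $M_c\le\max$, relations (2) and (7) show that $w\mapsto U(w\mathbf 1)$ is quasi-convex. In each coordinate of $\log w$ it is thus an additive function bounded above on an interval, and so it is linear. This gives $\beta$.

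We now arrange that $\beta_k\le0$ for every block $k$ not containing $\theta$. For real $\Phi$ we have $\Phi(w\mathbf 1)=\prod_kw_k^{\alpha_k}$ with $\sum_k\alpha_k=1$, and we choose $\theta$ in a block where $\alpha$ is largest. Then $\beta_k=\alpha_k/c$ on the other blocks.

- If $c<0$, the monomial is superadditive, so $\alpha\ge0$.
- If $0<c<\infty$, it is convex. A monomial with two positive exponents is not even quasi-convex, so only one $\alpha_k$ is positive.
- If $c=\infty$, the same fact shows that at most one $\beta_k$ is positive, and we choose $\theta$ accordingly.
- If $c=0$, then $\beta\cdot\log w$ is convex on $\{w_\theta=1\}$, which gives the signs.

Fix $v=\sum_xw_x\mathbf 1\in N_t$ with different laws $v_k$ under different blocks of $\Pi_{t-1}$, and let $k$ be a block not containing $\theta$. For $c\ge0$, the inequality $M_c\ge M_0$ gives $U(v)\ge|\beta_k|\,\mathrm{KL}(v_\theta,v_k)$. For $c<0$, Hölder's inequality and the choice of $\theta$ give $\Phi(v)\le b^{2\alpha_k}$, where $b=\sum_x\sqrt{v_\theta(x)v_k(x)}<1$. Hence $U(v)\ge2|\beta_k|\log(1/b)$. Since $U(v)\le n(v)$, we obtain a uniform bound $\|\beta\|_\infty\le b_0$.

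Let $\Omega_t$ consist of all pure triples with $c\ge-n_0\log2$ and $\|\beta\|_\infty\le b_0$. These conditions are closed, and $U(A)=\beta\cdot\log|A|+U(\bar A)$ is bounded for each $A$. Thus $\Omega_t$ is compact. Property (a) holds by construction, and (b) follows from Fritz's theorem.

For (c) we may assume $D(u)=1$. The functions $\int U\,d\mu$ on $N_t$, with $\mu$ a Radon probability measure, form a compact convex set. If $D$ lies outside it, separation gives finitely many $A_i\in N_t$ with

$$\sum_iz_iD(A_i)<s<\min_{\Omega_t}\sum_iz_iU(A_i).$$

We may take $z_i$ and $s$ rational, and then integral. Using $D(u)=U(u)=1$ and collecting terms by sign, we obtain $A,B\in N_t$ with $D(A)<D(B)$ and $U(A)>U(B)$ throughout $\Omega_t$. Multiplying both models by $u$ makes $A$ exact. Now (b) contradicts the monotonicity of $D$. □

### 5.3 Second Variations

Fix $0\le t\le T$. For $t=0$ take $\Omega_0=\emptyset$ and $u=\mathbf 1$. Let $X$ be the space of positive multiplicative functions on $R_t$. It contains the masses $e_k(a)=|a|_k$, where from now on $k$ ranges over the blocks of $\Pi_t$.

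For $\omega=(\theta,c,U)\in\Omega_t$, let $k(\omega)$ be the block containing $\theta$. The curve $\Phi_\omega^s=|\cdot|_\theta e^{sU}$, $s\in\mathbb R$, lies in $X$. It passes through $e_{k(\omega)}$ at $s=0$ and satisfies $\log\Phi_\omega^s(u)=s$.

For $a\in R_t$ put $h_a(\Phi)=\Phi(a)/(\Phi(a)+1)$. A *test function* on $X$ is a function $h=f(h_{a_1},\dots,h_{a_n})$ with $f\in C^1([0,1]^n)$. The functions $h_a$ generate the topology of $X$. Hence every neighborhood of a point supports a test function with values in $[0,1]$ that equals $1$ near that point. We call such a function a *bump*. Define

$$\dot h(\omega)=\begin{cases}\big(h(\Phi_\omega)-h(e_{k(\omega)})\big)/c&0<|c|<\infty,\\[2pt] \frac{d}{ds}h(\Phi_\omega^s)\big|_{s=0}&c=0,\\[2pt] 0&c=\infty.\end{cases}$$

Given a finite signed Radon measure $\mu$ on $\Omega_t$ and a vector $\gamma$ with $\sum_k\gamma_k=0$, put

$$W(a)=\sum_k\gamma_k\log|a|_k+\int U(a)\,d\mu,\qquad\Lambda(h)=\sum_k\gamma_kh(e_k)+\int\dot h\,d\mu.\tag{8}$$

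Clearly $\Lambda(1)=0$. The derivative of $h_a(\Phi_\omega^s)$ in $s$ is bounded by $\max_{\Omega_t}|U(a)|$. For fixed $a_1,\dots,a_n$, the value $\Lambda(h)$ is therefore continuous in the $C^1$ norm of $f$.

**Proposition 5.** *If $f$ is a polynomial, there are $b_i\in R_t$ and $z_i\in\mathbb R$ such that, for small $\varepsilon$, the model $a_\varepsilon=\sum_i(1+\varepsilon z_i)b_i$ satisfies $|a_\varepsilon|_k=|a_0|_k(1+\varepsilon h(e_k))$ and*

$$W(a_\varepsilon)=W(a_0)+\varepsilon\Lambda(h)-\tfrac12\varepsilon^2\Lambda(h^2)+O(\varepsilon^3).\tag{9}$$

*Proof.* The functions $\sum_iz_i\Phi(b_i)/\sum_i\Phi(b_i)$ form an algebra: to add or multiply two of them, use the models $b_ib_j'$ with coefficients $z_i+z_j'$ or $z_iz_j'$. This algebra contains the constants and every $h_a$, so $h$ has this form. The formula for the masses follows.

Let $g=\log(1+\varepsilon h)$. By (7), $U(a_\varepsilon)$ is the mean $M_c$ of the numbers $U(b_i)$ with weights $(1+\varepsilon z_i)|b_i|_\theta$. Also,

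$$g(\Phi_\omega^s)=\log\sum_i(1+\varepsilon z_i)|b_i|_\theta e^{sU(b_i)}-\log\sum_i|b_i|_\theta e^{sU(b_i)}.$$

Hence $U(a_\varepsilon)-U(a_0)=\dot g(\omega)$ for every $c$, both sides being zero when $c=\infty$. Thus $W(a_\varepsilon)-W(a_0)=\Lambda(g)$. Expanding the logarithm in the $C^1$ norm gives (9). □

### 5.4 The Characterization Theorem

Let $\mathcal E$ be the closure of the set of functions $D/D(u)$, where $D$ ranges over the nonzero nested Rényi divergences. It is a compact set of divergences.

**Theorem 1.** *For every pattern, a function $D:N_T\to\mathbb R$ is a divergence if and only if*

$$D(A)=\int_{\mathcal E}E(A)\,d\mu(E)$$

*for a finite positive Radon measure $\mu$.*

**Theorem 2.** *Let $A$ and $B$ be normalized models of height $T$, where $A$ depends on $\theta$, and use the pattern of $A$. If $B\notin N_T$, then $\rho(A\to B)=0$. Otherwise*

$$\rho(A\to B)=\inf_D\frac{D(A)}{D(B)},\tag{10}$$

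*where $D$ ranges over the nested Rényi divergences with $D(B)>0$, and $\inf\emptyset=\infty$. For every $0\le r<\rho(A\to B)$, we have $A^n\succeq B^{\lfloor rn\rfloor}$ for all large $n$.*

Both theorems rest on the following description of the pure triples. Bars over families denote closures.

**Proposition 6.** *Let $\omega=(\theta,c,U)$ be a pure triple of height $t$.*

- *If $c<0$, then $\Phi_\omega\in\overline{\mathcal H_t}$.*
- *If $c=0$, then $U\in\overline{\mathcal I_t(\theta)}$.*
- *If $0<c<\infty$, then $\Phi_\omega\in\overline{\mathcal F_t}$.*
- *If $c=\infty$, then $U$ is the limit of a net $s_i^{-1}\log F_i$ with $F_i\in\mathcal F_t$ and $s_i\to\infty$.*

*Proof.* Assume the statement for the members of $\Omega_t$. For $t=0$ this is vacuous. Let $(\theta_*,c_*,U_*)$ be a pure triple of height $t+1$, let $k_*$ be the block of $\Pi_t$ containing $\theta_*$, and put $W(a)=U_*([a])$ for $a\in R_t$. By (2) and (7), $W$ is increasing, turns products into sums, and satisfies

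$$U_*(A)=M_{c_*}\big((W(a_x))_x;(|a_x|_{k_*})_x\big),\tag{11}$$

$$W(a+b)\le M_{c_*}\big(W(a),W(b);|a|_{k_*},|b|_{k_*}\big).\tag{12}$$

Since $U_*(u)=1$, the function $W$ is not identically zero.

By Proposition 4(c), $W=\int U\,d\mu$ on $N_t$ for some $\mu\ge0$, with $\mu=0$ if $t=0$. The factorization $a=|a|\bar a$ then shows that $W$ has the form (8) on all of $R_t$. We use (12) to restrict $\mu$ and $\gamma$.

*Part I: the mass at $c=\infty$.*

As $\varepsilon\downarrow0$, dominated convergence gives

$$W(a+\varepsilon b)\to W(a)+\int_{c=\infty}\big(U(b)-U(a)\big)^+d\mu.$$

If $c_*<\infty$, or if $W(a)\ge W(b)$, the upper bound for $W(a+\varepsilon b)$ in (12) tends to $W(a)$. The integral then vanishes. Taking $a=\mathbf 1$ and $b=u$ shows that $\mu\{c=\infty\}=0$ when $c_*<\infty$.

Suppose that $c_*=\infty$ and $\mu\{c=\infty\}>0$. Choose a triple $(\theta,\infty,U)$ in the support of the restriction of $\mu$ to $\{c=\infty\}$. Then $W(a)\ge W(b)$ implies $U(a)\ge U(b)$. Apply this to the pair $a^nu^i$, $u^j$ in both orders. Since $W(u)=\mu(\Omega_t)>0$, every rational upper or lower bound for $W(a)/W(u)$ is also one for $U(a)$. Hence $W=W(u)U$.

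By induction $U=\lim s_i^{-1}\log F_i$, and so

$$U_*(A)=W(u)\max_xU(a_x)=\lim\frac{W(u)}{s_i}\log\sum_xF_i(a_x),$$

as required. From now on we assume $\mu\{c=\infty\}=0$.

*Part II: a reversed Cauchy-Schwarz inequality.*

Let $h$ be a polynomial test function with $h(e_{k_*})=0$. The models $a_\varepsilon$ and $a_{-\varepsilon}$ of Proposition 5 have equal mass at $k_*$, and $a_\varepsilon+a_{-\varepsilon}\simeq2a_0$. By (12),

$$W(a_0)\le M_{c_*}\big(W(a_\varepsilon),W(a_{-\varepsilon});1,1\big).$$

Substituting (9) and comparing terms of order $\varepsilon^2$ gives

$$\Lambda(h^2)\le c_*\Lambda(h)^2\qquad\text{when }h(e_{k_*})=0.\tag{13}$$

For $c_*=\infty$, this means that $\Lambda(h)=0$ implies $\Lambda(h^2)\le0$. Polynomials are dense in $C^1([0,1]^n)$, and hence in the common kernel of any finitely many continuous linear functionals. So (13) holds for all test functions.

Put $\tau=1/c_*$ if $0<|c_*|<\infty$, and $\tau=0$ otherwise. Let $\ell(h)=\tau h(e_{k_*})+\Lambda(h)$. Applying (13) to $h-h(e_{k_*})$ and using $\Lambda(1)=0$, we obtain

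$$\ell(h^2)\le c_*\,\ell(h)^2\qquad\text{for all test functions }h,\text{ if }c_*\ne0.\tag{14}$$

Call a point of $X$ *positive* if each of its neighborhoods supports a test function with $\ell(h^2)>0$. If $c_*<0$, there is no positive point, by (14). If $c_*=0$, only $e_{k_*}$ can be positive, by (13).

If $c_*>0$, there is at most one positive point. Indeed, two such points would give test functions $h_1,h_2$ with $h_1h_2=0$ and $\ell(h_i^2)>0$. Some nontrivial linear combination $h$ of them has $\ell(h)=0$, while $\ell(h^2)>0$. This contradicts (14).

*Part III: the measure away from the positive point.*

Let $\omega$ lie in the support of $\mu$, with $0<c<\infty$. A bump $g$ at $\Phi_\omega$ supported in $\{\Phi:\Phi(u)>1\}$ has

$$\ell(g^2)=\int_{0<c<\infty}c^{-1}g(\Phi_{\omega'})^2\,d\mu(\omega')>0.$$

So $\Phi_\omega$ is positive. All these $\Phi_\omega$ therefore agree on $R_t$ with a single function $F$, and $F\in\overline{\mathcal F_t}$ by induction. They have the common value $c=\log F(u)>0$, so $\lambda=\int_{0<c<\infty}c^{-1}d\mu$ is finite. If there is no such $\omega$, then $\lambda=0$ and terms containing $F$ are omitted. Equation (8) becomes

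$$\tau\log|a|_{k_*}+W(a)=\lambda\log F(a)+\sum_kL_k(a),\tag{15}$$

where

$$L_k(a)=\eta_k\log|a|_k+\int_{c\le0,\ k(\omega)=k}U(a)\,d\mu,\qquad \eta_k=\gamma_k+\tau\delta_{kk_*}-\int_{0<c<\infty,\ k(\omega)=k}\frac{d\mu}{c}.$$

Suppose that $e_k$ is not positive. Choose a neighborhood of $e_k$ that contains no other $e_{k'}$ and supports no test function with $\ell(h^2)>0$. Let $g$ be a bump at $e_k$ supported there. Each $U(a)$ is bounded on $\Omega_t$. Hence, for small $\varepsilon>0$,

$$g(\Phi_\omega^s)=\delta_{k,k(\omega)}\qquad\text{for all }\omega\in\Omega_t\text{ and }|s|\le\varepsilon.$$

Take a smooth function $\chi$ supported in $(-1,1)$, with $\chi(0)=\chi'(0)=1$ and $0\le\chi\le1$ on the negative axis. Put $h(\Phi)=g(\Phi)\,\chi(\varepsilon^{-1}\log\Phi(u))$. If $\lambda>0$, take $\varepsilon<\log F(u)$, so that $h(F)=0$. The definition of $\ell$ then gives

$$0\ge\ell(h^2)=\eta_k+\int_{c<0,\ k(\omega)=k}\frac{1-\chi(c/\varepsilon)^2}{|c|}\,d\mu+\frac2\varepsilon\,\mu\{c=0,\ k(\omega)=k\}.$$

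The last two terms are nonnegative. Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we find

$$\mu\{c=0,\ k(\omega)=k\}=0,\qquad \eta_k+\int_{c<0,\ k(\omega)=k}\frac{d\mu}{|c|}\le0.$$

For $c<0$ and $k(\omega)=k$ we have $U=(\log e_k-\log\Phi_\omega)/|c|$, and both $e_k$ and $\Phi_\omega$ belong to $\overline{\mathcal H_t}$. Consequently

$$L_k(a)=-\int\log H(a)\,d\nu_k(H)\tag{16}$$

for a finite positive measure $\nu_k$ on $\overline{\mathcal H_t}$.

*Part IV: identifying $U_*$.*

Let $\nu$ be the sum of the $\nu_k$ over those $k$ for which $e_k$ is not positive, and let $|\nu|$ be its total mass. Below we use that an integral of functions against a probability measure is a pointwise limit of their finite convex combinations.

Suppose first that no $e_k$ is positive. By (15) and (16),

$$\tau\log|a|_{k_*}+W(a)=\lambda\log F(a)-\int\log H(a)\,d\nu.$$

Multiplying $a$ by a scalar shows that $\tau=\lambda-|\nu|$. If $c_*\le0$, then $\lambda=0$, since $F$ would otherwise be a positive point different from $e_{k_*}$. This excludes $c_*=0$, which would give $W=0$. In the remaining cases we substitute into (11).

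- If $c_*<0$, then $|c_*|\nu$ is a probability measure and
$$|A|_{k_*}e^{c_*U_*(A)}=\sum_x\exp\Big(|c_*|\int\log H(a_x)\,d\nu\Big).$$
This is a limit of functions (3).
- If $0<c_*<\infty$, then $\lambda>0$ and
$$|A|_{k_*}e^{c_*U_*(A)}=\sum_xF(a_x)\exp\Big(c_*\int\log\frac{F(a_x)}{H(a_x)}\,d\nu\Big).$$
This is a limit of functions (4).
- If $c_*=\infty$, then $\lambda=|\nu|>0$, because $W\ne0$, and $W=\int\log(F/H)\,d\nu$. Thus $U_*(A)=\lim_{s\to\infty}s^{-1}\log\sum_xF(a_x)e^{sW(a_x)}$. Each of these sums is a limit of functions (4).

Suppose finally that some $e_k$ is positive. Then $c_*\ge0$, no other point is positive, and $\lambda=0$. Scaling in (15) gives $\eta_k=\tau+|\nu|$. Hence

$$\tau\log|a|_{k_*}+W(a)=\tau\log|a|_k+K(a),\qquad K(a)=\int_{c\le0,\ k(\omega)=k}U(a)\,d\mu+\int\log\frac{|a|_k}{H(a)}\,d\nu.$$

By induction, $K\in\overline{\mathcal K_t(\theta)}$ for any $\theta\in k$. We again substitute into (11).

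- If $c_*=0$, then $k=k_*$ and $W=K$, so $U_*\in\overline{\mathcal I_{t+1}(\theta_*)}$.
- If $0<c_*<\infty$, then $|A|_{k_*}e^{c_*U_*(A)}=\sum_x|a_x|_ke^{c_*K(a_x)}$. This is a limit of functions (5).
- If $c_*=\infty$, then $U_*(A)=\lim_{s\to\infty}s^{-1}\log\sum_x|a_x|_ke^{sK(a_x)}$. Each of these sums is a limit of functions (5).

This completes the induction. □

*Proof of Theorem 1.* On normalized models, (6) is the limit of $s^{-1}\log\sum_x|a_x|_\theta e^{sK(a_x)}$ as $s\downarrow0$. By Proposition 6, for every triple in $\Omega_T$ the restriction of $U$ to $N_T$ is therefore a limit of positive multiples of nested Rényi divergences. Since $U(u)=1$, this restriction lies in $\mathcal E$. Pushing the measure of Proposition 4(c) forward to $\mathcal E$ gives the representation. The converse follows from Proposition 3. □

*Proof of Theorem 2.* If the first $j$ observations of $A$ have the same law under two hypotheses, the same holds for any model obtained causally from $A^n$. This proves the first assertion.

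Let $B\in N_T$, and let $\rho_0$ be the right side of (10). Proposition 3 gives $\rho(A\to B)\le\rho_0$. For the reverse inequality, let $0\le r<p/q<r'<\rho_0$, with positive integers $p,q$. The inequality $D(A)\ge r'D(B)$ holds for all nested Rényi divergences. It therefore holds on $\mathcal E$, and so for every $U$ from $\Omega_T$. Also $U(A)>0$, because a power of $A$ dominates $u$. It follows that $U(A^q)>U(B^p)$ throughout $\Omega_T$. By Proposition 4(b), for all large $n$,

$$A^n\succeq A^{q\lfloor n/q\rfloor}\succeq B^{p\lfloor n/q\rfloor}\succeq B^{\lfloor rn\rfloor}.\qquad\square$$

### 5.5 Minimality of the Family

**Theorem 3.** *Every nonzero nested Rényi divergence spans an extreme ray of the cone of divergences, and distinct nonzero ones are linearly independent. Let $\mathcal G$ be a family of divergences, each equal to $1$ at $u$, for which (10) holds for all exact $A$ and all $B\in N_T$. Then $\mathcal E\subset\overline{\mathcal G}$.*

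*Proof.* Use Section 5.3 with $t=T$, so that $R_T=S_T$. Let $\Phi_0\in\mathcal H_T\cup\mathcal F_T$ satisfy $\Phi_0(u)\ne1$, and put

$$Z=\{\omega\in\Omega_T:\ c<\infty,\ \Phi_\omega=\Phi_0\}.$$

This set is nonempty by Proposition 4(a). We claim that a finite signed Radon measure with $\int U\,d\mu=0$ on $N_T$ has $\mu(Z)=0$.

For a suitable $\gamma$, the function $W$ in (8) vanishes on all of $S_T$. By (9) and continuity, $\Lambda=0$. Let $g$ be a bump at $\Phi_0$ on whose support $|\log\Phi(u)|$ is bounded away from $0$ and $\infty$. Applying $\Lambda$ to $g(\Phi)\log\Phi(u)$ gives $\int_{c<\infty}g(\Phi_\omega)\,d\mu=0$. The preimages of small closed neighborhoods of $\Phi_0$ are compact and decrease to $Z$. Shrinking the support of $g$ and using the regularity of $|\mu|$ proves the claim.

Applied to finite combinations of point masses, the claim gives linear independence. Next, $D_0=\log\Phi_0/\log\Phi_0(u)$ is represented by a point mass in $Z$. By the claim, every probability measure representing $D_0$ is carried by $Z$, where $U=D_0$ on $N_T$. If $D_0$ is a proper convex combination of two divergences equal to $1$ at $u$, their representing measures are thus carried by $Z$, and both divergences equal $D_0$. So $D_0$ is extreme.

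Finally, suppose that a divergence $D$ with $D(u)=1$ lies outside the closed convex hull of $\mathcal G$. The separation argument of Proposition 4(c) gives an exact $A$ and a $B\in N_T$ with $D(A)<D(B)$ and $G(A)>G(B)$ for all $G\in\mathcal G$. The first inequality gives $\rho(A\to B)<1$, and the second gives $\rho(A\to B)\ge1$. Hence the hull contains all such $D$. By Milman's converse to the Krein-Milman theorem, its extreme points lie in $\overline{\mathcal G}$. □

## 6 An Interpretation of the Conditional $I$-Divergence and Its Geometry

Take two hypotheses and $T=2$, with $\Pi_0$ discrete and $\Pi_1$ trivial. A member of $N_2$ is then a distribution $r(x)$ together with two conditional distributions $p(y|x)$ and $q(y|x)$. Put

$$h_\alpha(x)=\sum_yp(y|x)^\alpha q(y|x)^{1-\alpha},$$

and let $\mathrm{KL}_x$ denote the Kullback-Leibler divergence between the conditional distributions at $x$.

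**Corollary 1.** *In this setting, all divergences are generated, and all simulation rates from exact models are determined, by the functions*

$$-\log\sum_xr(x)\prod_jh_{\alpha_j}(x)^{\lambda_j}\qquad\Big(\sum_j\lambda_j=1\Big),$$

$$\log\sum_xr(x)\,h_{\alpha_0}(x)^{1+\sum_j\lambda_j}\prod_jh_{\alpha_j}(x)^{-\lambda_j}\qquad\big(\alpha_0\notin(0,1)\big),$$

$$\log\sum_xr(x)\,e^{\kappa\,\mathrm{KL}_x(p,q)+\kappa'\,\mathrm{KL}_x(q,p)}\prod_jh_{\alpha_j}(x)^{-\lambda_j}\qquad(\kappa,\kappa'\ge0),$$

*where $\alpha_j\in[0,1]$ and $\lambda_j\ge0$ for $j\ge1$.*

*Proof.* These are the nested Rényi divergences obtained from (3), (4) and (5) with the rows $r(x)(p(\cdot|x),q(\cdot|x))$. Apply Theorems 1 and 2. □

The conditional $I$-divergence $\sum_xr(x)\mathrm{KL}_x(p,q)$ of logistic regression is a limit point of the third family. It is the derivative at $\kappa=0$ of

$$D_\kappa=\log\sum_xr(x)e^{\kappa\,\mathrm{KL}_x(p,q)}.$$

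The opposite end of this curve shows why the stages cannot be compared separately. Let $a$ be an informative normalized model of height one, let $0<\varepsilon<1$, and put

$$A=[\varepsilon a+(1-\varepsilon)\mathbf 1],\qquad B=[\varepsilon a]+[(1-\varepsilon)\mathbf 1].$$

Both models deliver a sample of $a$ at time two with probability $\varepsilon$, but $B$ announces at time one whether the sample will come. At each of the two times, the data available under $A$ and under $B$ are Blackwell equivalent. A comparison made stage by stage thus suggests rate $1$. However, $D_\kappa(A)/D_\kappa(B)\to\varepsilon$ as $\kappa\to\infty$, so $\rho(A\to B)\le\varepsilon$.

We now let the marginal vary as well. On normalized joint distributions, Lebanon's metrics have the form $\mathsf B\,g_X+\mathsf C\,g_{XY}$, where

$$g_X(v)=\sum_x\frac{\big(\sum_yv(x,y)\big)^2}{P(x)},\qquad g_{XY}(v)=\sum_{x,y}\frac{v(x,y)^2}{P(x,y)}.$$

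The term $\mathsf B\,g_X$ has no counterpart in Čencov's theorem.

**Corollary 2.** *For $Q=P+v$, the divergence (1) equals $\frac12\big(\mathsf B\,g_X(v)+\mathsf C\,g_{XY}(v)\big)+O(\|v\|^3)$, where*

$$\mathsf B=\sum_j\lambda_j(\alpha_j-\bar\alpha)^2,\qquad\mathsf C=\sum_j\lambda_j\alpha_j(1-\alpha_j),\qquad\bar\alpha=\sum_j\lambda_j\alpha_j.$$

*A metric in Lebanon's family is the second-order term of a divergence if and only if $\mathsf B\ge0$.*

*Proof.* The sum in (1) equals $\sum_xP(x)^{\bar\alpha}Q(x)^{1-\bar\alpha}\prod_jh_{\alpha_j}(x)^{\lambda_j}$. To second order, $1-\sum p^\alpha q^{1-\alpha}$ is $\frac12\alpha(1-\alpha)$ times the squared Fisher length of $q-p$. By the chain rule for Fisher information, the second-order term of (1) is

$$\tfrac12\big(\bar\alpha(1-\bar\alpha)g_X+\mathsf C\,(g_{XY}-g_X)\big),$$

and $\bar\alpha(1-\bar\alpha)-\mathsf C=\mathsf B$.

Equal weights on $\alpha$ and $1-\alpha$ produce every ratio $\mathsf B/\mathsf C\in[0,\infty)$. Conversely, postponing the first observation preserves $g_{XY}$ and sends $g_X$ to zero, so monotonicity forces $\mathsf B\ge0$. □

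## 7 Discussion

For $T=1$, Theorems 1 and 2 reduce to the finite positive case of the known results on Rényi divergences. A second stage already changes the size of the answer. With two hypotheses, the single Rényi order is replaced by a distribution of orders, and by Theorem 3 different distributions on $(0,1)$ with finite support give different extreme divergences. The Riemannian geometry of (1) retains only the first two moments of this distribution. Each further stage introduces distributions over the functionals of the previous one.

Our results assume finite alphabets, a finite horizon and strictly positive probabilities. They determine the optimal rate, but not whether that rate is itself attained, and they give no bound on the number of copies needed. It would be useful to have explicit causal kernels that approach the rate (10).
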